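# A logarithmic law for ON/OFF subregions in linear Hebbian development with axonal competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simple cells of visual cortex owe their orientation tuning to alternating ON and OFF subregions. Fumarola, Hein and Miller showed that Hebbian learning with competition among axonal arbors can break rotation symmetry even when input correlations decay monotonically. We ask how many subregions this mechanism can build. We keep their linear dynamics and Gaussian arbor, allow arbitrary monotone, positive-definite correlations and lateral interactions, and study the fastest-growing modes. An explicit family of smooth kernels yields Gabor-like receptive fields with arbitrarily many subregions and arbitrarily sharp tuning. It uses input correlations with a core exponentially narrower than the arbor and a tail exponentially wider. We prove that both features are necessary, provided growth is not due almost entirely to the parts of the kernels shorter than a fixed length. Under this condition, the largest number of subregions attainable with a scale separation $S$ is of order $\log S$, and the narrowest tuning width is of order $1/\log S$. For any fixed correlation function in the class, the number of subregions is bounded uniformly over all lateral interactions in the class.

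## I. Introduction

A simple cell of primary visual cortex (V1) collects inputs from ON-center and OFF-center cells of the lateral geniculate nucleus (LGN). The two types occupy parallel subregions of its receptive field (RF), and this layout makes the cell selective for orientation [1]. The RFs are well described by Gabor functions. Two or three subregions are typical [2], and some cells have considerably more [3].

Correlation-based theories derive these patterns from the fastest-growing modes of a linear Hebbian rule [4–6]. In Miller's model [5] the input correlation is a Mexican hat, and its preferred frequency sets the spacing of the subregions. Wimbauer, Gerstner and van Hemmen [6] found that a zero crossing is needed for orientation selectivity in that setting. Recordings in young ferrets, however, show a simple fall-off with distance [7]. The authors of Ref. [7] recovered simple cells in simulations by adding a new constraint on synaptic growth.

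Fumarola, Hein and Miller [8] gave an analytic account. When each LGN arbor conserves its total strength, Gaussian correlations and interactions suffice to break rotation and translation symmetry. Their uniform selective phase has a two-lobed RF, and their modulated phase branches continuously from it. The Gaussians were chosen for convenience, to represent monotone functions in general.

This leaves open whether competition can replace the Mexican hat as a source of repeated subregions and sharp tuning. A monotone function can have a Fourier transform with many peaks, so the Gaussian solution does not decide the question. Bounds on RF shape have been proposed from uncertainty principles [9], but we know of none for this developmental mechanism. Here we determine its reach up to constant factors.

## II. Results

We use the model of Ref. [8], recalled in Appendix A, and measure lengths in arbor radii. The arbor is $A(r)=e^{-|r|^2/2}$, the lateral interaction is $I$, and the difference between same-type and opposite-type input correlations is $C$.

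We call a kernel **admissible** if it is nonzero, continuous, integrable, nonnegative, radial and nonincreasing, with nonnegative Fourier transform. The last property is automatic for a correlation function, and for $I$ it expresses stability of the recurrent network.

A **principal mode** is a mode $s(x,\alpha)=e^{i\omega\cdot x}g(\alpha-x)$ with the largest growth rate $\Lambda$. Here $x$ is cortical position and $\alpha$ is LGN position. We normalize $\int|g|^2=1$. The RFs of individual cells are $g_\phi=\operatorname{Re}(e^{i\phi}g)$, and we describe them by two numbers.

- The **subregion count** $N$ is the largest number of sign changes of any $g_\phi$ along a segment of length 10 whose midpoint satisfies $|g_\phi|\ge\frac1{10}\max|g|$.
- The **tuning width** $\vartheta$ is the smallest half-angle of a double wedge, with apex at zero frequency, that contains half of $\int|\hat g|^2$.

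Two properties of the kernels govern the answer. The first is the spread of scales in the input. Write $[\beta]=\min(1,|\beta|)$ and define a core width, a tail range and a **scale separation** by

$$
\zeta_*^2=\frac{\int_{|\beta|<1}|\beta|^2C}{\int_{|\beta|<1}C},\qquad
R_*^2=\frac{\int[\beta]^2C}{\int_{|\beta|<1}|\beta|^2C},\qquad
S=\min(1/\zeta_*,R_*)\ge1 .
\tag{1}
$$

Thus $S$ is large only if $C$ has both a very narrow core and a very wide tail.

The second property excludes models in which the whole RF shrinks to a point, as it does when both Gaussian widths tend to zero. Let $I_\ell=\int(I-I(\ell))_+$ be the weight of the central cap of $I$ of radius $\ell$, and define $C_\ell$ likewise. For $0<\ell<1$, the pair $(I,C)$ is **$\ell$-resolved** if

$$
I_\ell\,C_\ell\le(1-\ell)\Lambda .
\tag{2}
$$

The left side bounds the growth rate that the two caps could sustain alone. Every admissible pair is resolved for some $\ell$. Moreover, $\ell$ can be chosen from either kernel alone, whatever the other may be (Appendix C).

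**Theorem 1.** *For each $\ell\in(0,1)$ there is a constant $K$ such that every principal mode of every $\ell$-resolved admissible pair satisfies*

$$
|\hat g(q)|\le K S\,e^{-|q|/K},\qquad N\le K\log 2S,\qquad \vartheta\ge\frac1{K\log 2S}.
\tag{3}
$$

*There is also a constant $\omega_0(\ell)$ with the following property. If all modes of cortical wavenumber at most $\omega_0$ grow at rate at most $(1-\Delta)\Lambda$, with $\Delta>0$, then (3) holds with $S$ replaced by $\Delta^{-1/2}$.*

At fixed resolution, many subregions therefore require an exponentially narrow core, an exponentially wide tail, and an exponentially small advantage in growth rate. No restriction is placed on the range of the lateral interactions.

The logarithm is attained. Let $\lambda\in(2\pi,7)$ solve $2\pi\sum_{j\ge1}\lambda^{-j}j^{-2}=1$, and let

$$
\psi(r)\propto\frac{r_1}{\lambda e^{|r|^2/2}-1},\qquad\int\psi^2=1 .
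\tag{4}
$$

**Theorem 2.** *For every sufficiently large $p$ there is a $\frac12$-resolved pair of smooth, strictly decreasing admissible kernels with $S\le2e^{6p}$ whose principal modes all satisfy, up to a rotation and a constant phase,*

$$
g(r)=\psi(r)\,e^{ipr_1}+o(1)\qquad(p\to\infty),
\tag{5}
$$

*uniformly and in $L^2$. These modes have $N\ge3p$ and $\vartheta=O(1/p)$.*

Table I collects the consequences. The Gaussian widths of $I$ and $C$ are denoted $\eta$ and $\zeta$.

**Table I. What monotone kernels can produce.**

| Class of admissible pairs | Largest $N$ and largest $1/\vartheta$ |
|---|---|
| Gaussians with $\max(\eta,\zeta)$ bounded below | bounded |
| One fixed $C$, arbitrary $I$ | bounded |
| $\ell$-resolved, $C$ vanishing beyond $R\ge1$ | $O(\log 2R)$ |
| $\ell$-resolved with fixed $\ell\le\frac12$, and $S\le S_0$ | of exact order $\log S_0$ as $S_0\to\infty$ |

The construction works as follows. With nearly uncorrelated inputs, competition gives each afferent a two-lobed projection to cortex but leaves its sign almost free. If that sign alternates rapidly across LGN, each cortical cell sees a striped RF.

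To fix the period we hide a faint ripple of range $L$ in $I$, under an envelope that keeps $I$ decreasing. The envelope has the larger Fourier peak, but that peak lies at zero frequency, where competition suppresses it. What remains of it grows as $L^{1/2}$, whereas the peak of the ripple grows as $L$. A weak, wide tail in $C$ is then enough to select the ripple's frequency.

Theorem 1 is proved in Secs. S-I to S-IV of the Supplemental Material, and Theorem 2 in Sec. S-V.

## III. Discussion

Monotonicity alone puts no ceiling on the tuning that axonal competition can produce. Many-lobed principal modes need neither a zero crossing in the correlations nor lateral inhibition. In this respect Gaussians do not represent the monotone class.

For a given input, however, there is a ceiling that no monotone, positive-definite lateral interaction can lift. At fixed resolution it rises only logarithmically with the spread of scales in the input. The scales in our example are far from physiological, and Theorem 1 shows that every resolved family with $N\to\infty$ must share this defect. This suggests that the most sharply tuned cells need a further ingredient, such as sign-changing kernels or nonlinear plasticity.

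Three limits of the analysis should be kept in mind. The constant $K$ is not optimized, so the law is asymptotic and does not by itself exclude a given small number of lobes. Like the phase diagram of Ref. [8], the results concern individual principal modes: random initial conditions superpose directions of $\omega$, and we do not study how saturation chooses among them. Finally, the proofs use the Gaussian arbor, and arbors with sharp edges may obey a different law.

## IV. Credits

The model, its Hermitian form and the dipole limit used in Sec. S-V are due to Fumarola, Hein and Miller [8]. That a presynaptic constraint favors a nonzero cortical wavenumber goes back to Miller, Keller and Stryker [10]. The weighted estimate in Sec. S-II adapts the exponential-weight method for eigenfunction decay [11]. We also use standard Bessel formulas [12], van der Corput's lemma [13] and Jensen's formula.

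## APPENDIX

### A. Model setup

The difference $s(x,\alpha)$ between ON and OFF synaptic strengths obeys [8]

$$
\dot s(x,\alpha)=A(x-\alpha)\Big[U(x,\alpha)-\frac1{2\pi}\int A(z-\alpha)U(z,\alpha)\,dz\Big],
$$

$$
U(x,\alpha)=\iint I(x-y)\,C(\alpha-\beta)\,s(y,\beta)\,dy\,d\beta .
$$

The subtraction conserves $\int s\,dx$ for each afferent, so this integral vanishes in any growing mode.

We write $\hat f(k)=\int f(r)e^{-ik\cdot r}dr$ and $\int_k=\int d^2k/(2\pi)^2$. The letter $K$ denotes positive constants that depend only on $\ell$ and may change from line to line.

### B. Hermitian formulation

Write a mode as $s=e^{i\omega\cdot\alpha}h(\alpha-x)$, so that $g=e^{i\omega\cdot r}h$ and $\hat g(q)=\hat h(q-\omega)$. The profile $h$ belongs to

$$
\mathcal H=\Big\{h:\ \|h\|^2=\int|h|^2/A<\infty,\ \int h=0\Big\}.
$$

The vectors $\varphi_k=A(r)(e^{ik\cdot r}-e^{-|k|^2/2})\in\mathcal H$ satisfy $\langle\varphi_k,h\rangle=\hat h(k)$. The dynamics and its quadratic form are

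$$
\dot h=\int_k m(k)\hat h(k)\varphi_k,\qquad
E_\omega[h]=\int_k m|\hat h|^2,\qquad m(k)=\hat I(k)\hat C(k+\omega)\ge0 .
$$

Continuous positive-definite kernels have integrable transforms. The operator is therefore compact, continuous in $\omega$, and tends to zero as $|\omega|\to\infty$. Hence $\Lambda=\max_{\omega,h}E_\omega[h]/\|h\|^2$ is attained. A principal mode satisfies

$$
\Lambda\hat h(k)=\int_{k'}\Gamma(k,k')m(k')\hat h(k'),\qquad
\Gamma(k,k')=2\pi e^{-(|k|^2+|k'|^2)/2}\big(e^{k\cdot k'}-1\big).
\tag{A1}
$$

We will use the bounds

$$
|\Gamma(k,k')|\le K[k][k']e^{-|k-k'|^2/4},\qquad \|\varphi_k\|\le K[k],\qquad|\hat h(k)|\le K[k]\|h\| .
\tag{A2}
$$

When $|k|,|k'|\ge1$, the first follows from $|k|^2+|k'|^2\ge|k-k'|^2/2$. Otherwise it follows from $|e^z-1|\le|z|e^{|z|}$. The other two follow because $\|\varphi_k\|^2=\Gamma(k,k)$. By Cauchy–Schwarz, the first and second derivatives of $\hat h$ are also bounded by $K\|h\|$.

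### C. Decomposition into discs

A decreasing radial kernel is a positive mixture of uniform densities on discs. With $j(t)=2J_1(t)/t$, there are thus finite positive measures $\sigma,\tau$ on $(0,\infty)$ such that

$$
\hat I(k)=\int j(a|k|)\,d\sigma(a),\qquad \hat C(q)=\int j(c|q|)\,d\tau(c).
$$

In these terms $I_\ell=\sigma((0,\ell))$ and $C_\ell=\tau((0,\ell))$. Put

$$
V=\int\min(1,c^{-2})\,d\tau,\qquad Y=\int[c]^2d\tau,\qquad Z=\int\min(c^2,c^{-2})\,d\tau .
$$

Integration over each disc gives $\int_{|\beta|<1}C=V$, $\int_{|\beta|<1}|\beta|^2C=Z/2$ and $\int[\beta]^2C\ge Y/2$. Consequently

$$
S^2\ge\min(V,Y)/Z .
\tag{A3}
$$

Weber's integral [12, §13.31] states, with $\mathcal I_i$ the modified Bessel function and $i=0,1$, that

$$
\int_0^\infty\kappa\, e^{-\kappa^2/s^2}J_i(a\kappa)J_i(c\kappa)\,d\kappa=\frac{s^2}2e^{-s^2(a^2+c^2)/4}\,\mathcal I_i(s^2ac/2).
$$

It gives

$$
D(s):=\frac12\int_0^\infty\kappa^3e^{-\kappa^2/s^2}\hat I\hat C\,d\kappa
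=\iint\frac{s^2}{ac}e^{-s^2(a^2+c^2)/4}\,\mathcal I_1(s^2ac/2)\,d\sigma\,d\tau .
$$

The number $D=D(1)$ is the Rayleigh quotient of the dipole $r_1A$ at $\omega=0$. Since $\mathcal I_1(t)\ge t/2$,

$$
\Lambda\ge D\ge\tfrac14\sigma_0\tau_0,\qquad \sigma_0=\int e^{-a^2/4}d\sigma,\quad\tau_0=\int e^{-c^2/4}d\tau .
\tag{A4}
$$

We also have $\mathcal I_1(t)\ge K^{-1}te^t(1+t)^{-3/2}$, so the integrand of the double integral is at least $K^{-1}s^4e^{-s^2(a-c)^2/4}(1+ac)^{-3/2}$ for $s\le1$. Positivity of $\hat I\hat C$ gives $D(s)\le D$. Integrating over $0<s<1$ yields

$$
\iint w\,d\sigma\,d\tau\le KD,\qquad w(a,c)=(1+|a-c|)^{-5}(1+ac)^{-3/2}.
\tag{A5}
$$

This also holds for $\hat C\equiv1$, where $\tau$ is a unit mass at $0$ and $D=\sigma_0/4$.

**The classes in Table I.** By (A4) and $C_\ell\le e^{1/4}\tau_0$, condition (2) holds whenever $\ell\le\frac13$ and $I_\ell\le\sigma_0/8$. By symmetry it also holds whenever $\ell\le\frac13$ and $C_\ell\le\tau_0/8$. Each condition involves one kernel and is met for small $\ell$. For Gaussians, $d\sigma\propto a^3e^{-a^2/2\eta^2}da$, and $\ell=\frac13\min(1,\max(\eta,\zeta))$ works.

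Every Gaussian $C$ has $S\le2$, because $R_*^2\le1+4\zeta^2$ always and $\zeta_*^2\ge\frac13$ when $\zeta\ge\frac12$. If $C$ vanishes beyond $R\ge1$, monotonicity gives $R_*^2\le2R^2$.

## SUPPLEMENTAL MATERIAL

In Secs. S-I to S-IV the pair $(I,C)$ is admissible and $\ell$-resolved. Multiplying the kernels by constants changes neither the modes, nor $S$, nor (2), so we take $\sigma_0=\Lambda=1$. By (A4), $I_\ell\le e^{1/4}$ and $\tau((0,1))\le K$. We fix a principal mode with $\|h\|=1$ and write $\Omega=|\omega|$.

### S-I. Properties of the multiplier

#### A. Averages at high frequency

The multiplier $m$ may have tall peaks. Away from $k=0$ and $k=-\omega$, however, its local averages are controlled by the central caps.

**Lemma 1.** *Let $\chi\ge0$ be smooth and compactly supported, with $\int_k\chi\le1$. There is $K_\chi$, depending only on $\chi$ and $\ell$, such that whenever $d=\min(|k|,|k+\omega|)\ge K_\chi$,*

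$$
\int_{k'}\chi(k'-k)m(k')\le I_\ell C_\ell+K_\chi/d .
\tag{S1}
$$

*Likewise, for $|k|\ge K_\chi$,*

$$
\int_{k'}\chi(k'-k)\hat I(k')\le I_\ell+K_\chi/|k| .
\tag{S2}
$$

*Proof.* Put $q=k+\omega$. The left side of (S1) is $\iint W\,d\sigma\,d\tau$, where

$$
W(a,c)=\int_t\chi(t)\,j(a|k+t|)\,j(c|q+t|).
$$

The region $a,c<\ell$ contributes at most $I_\ell C_\ell$, since $|j|\le1$.

For $a\ge\ell$, let $e=k/|k|$ and let $y$ be uniform on the circle of radius $a$. The divergence theorem gives

$$
j(a|k+t|)=\frac{2i}{a(|k|+e\cdot t)}\,\mathbb E\Big[\frac{e\cdot y}{a}\,e^{-i(k+t)\cdot y}\Big].
$$

For $c\ge\ell$, use the conjugate formula with $e'=q/|q|$ and $\beta$ uniform on the circle of radius $c$. For a radius below $\ell$, keep $j$ as the average of a plane wave over the disc.

For large $d$, the window $\chi$ divided by either or both of $1+e\cdot t/|k|$ and $1+e'\cdot t/|q|$ has uniformly bounded derivatives of every order. Its transform at $y-\beta$ is therefore at most $K_\chi(1+|y-\beta|)^{-7}$.

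If $a,c\ge\ell$, averaging over the angle in $|y-\beta|^2=(a-c)^2+4ac\sin^2(\theta/2)$ gives

$$
|W|\le\frac{K_\chi}{ac|k||q|}(1+|a-c|)^{-5}(1+ac)^{-1/2}\le\frac{K_\chi w}{|k||q|}.
$$

If $a\ge\ell>c$, then $|W|\le K_\chi(1+a)^{-7}/|k|\le K_\chi w/|k|$. The case $c\ge\ell>a$ is symmetric. Now (A5) gives (S1). Taking $c=0$ throughout gives (S2). ∎

#### B. Uniform local bounds

For every $k$,

$$
\int_{|k'-k|\le1}[k']^2\big(m(k')+\hat I(k')\big)\,d^2k'\le K .
\tag{S3}
$$

For $m$, apply $E_\omega[f]\le\|f\|^2$ to $f=\partial_i(Ae^{ik\cdot r})$ and sum over $i=1,2$. This gives

$$
\int|k'|^2e^{-|k'-k|^2}m(k')\,d^2k'\le2\pi(2+|k|^2),
$$

which implies the claim. For $\hat I$, use (S2) when $|k|$ is large, and $\int|k'|^2e^{-|k'|^2}\hat I\,d^2k'=\pi\sigma_0$ otherwise.

### S-II. Structure of a principal mode

#### A. Concentration at two frequencies

Let $T=\tau([\ell,\infty))$. Set $\nu=0$ if $T\le\ell/4$, and $\nu=1$ otherwise.

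**Lemma 2.** *There are $b\in(0,1)$ and $k_0\ge1$, depending only on $\ell$, such that*

$$
|\hat h(k)|\le K[k]\big(\xi e^{-b|k|}+\nu e^{-b|k+\omega|}\big),\qquad
\xi:=\sup_{0<|k|\le k_0}\frac{|\hat h(k)|}{[k]}\le K .
\tag{S4}
$$

The first term is the part of the RF striped at frequency $\omega$. The second is its unstriped part.

*Proof.* Call $k$ *remote* if $|k|>k_0$ and, when $\nu=1$, also $|k+\omega|>k_0$. For $\chi$ as in Lemma 1 and $k_0\ge K_\chi$, every remote $k$ satisfies

$$
\int_{k'}\chi(k'-k)m(k')\le1-\ell/2+K_\chi/k_0 .
$$

For $\nu=1$ this follows from (S1) and (2). For $\nu=0$ it follows from (S2), (2), $m\le(C_\ell+T)\hat I$ and $I_\ell T\le\ell/2$.

We claim that $b$ and $k_0$ can be chosen so that, for remote $k$,

$$
\int_{k'}|\Gamma(k,k')|\,[k']\,e^{b|k-k'|}m(k')\le1-\ell/4 .
\tag{S5}
$$

By (A2) and (S3), there is $k_1$ such that the region $|k-k'|>k_1$ contributes at most $\ell/16$ for all $b\le1$. In the remaining region use $|\Gamma|\le\hat A(k-k')+2\pi e^{-|k|^2/2}$. Take $\chi$ to be $\hat A$ times a smooth cutoff that equals 1 on the disc of radius $k_1$. Then $\int_k\chi\le A(0)=1$, and this region contributes at most

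$$
e^{bk_1}(1-\ell/2+K_\chi/k_0)+Ke^{-k_0^2/2}.
$$

Choosing $b$ small and then $k_0$ large proves (S5).

For $\varepsilon>0$ let $\Phi=\xi e^{-b|k|}+\nu e^{-b|k+\omega|}+\varepsilon$, so that $\Phi(k')\le e^{b|k-k'|}\Phi(k)$. The ratio $|\hat h|/([k]\Phi)$ has a finite supremum $\Theta$. At points that are not remote, the ratio is at most $K$. At remote points, (A1) and (S5) bound it by $(1-\ell/4)\Theta$. Hence $\Theta\le K$, and we let $\varepsilon\to0$. ∎

#### B. Isolating the striped part

From here on, "$\Omega$ large" means that $\Omega$ exceeds a constant depending only on $\ell$.

**Lemma 3.** *If $\Omega$ is large and $\xi\ge e^{-b\Omega/2}$, there is $u\in\mathcal H$ with*

$$
K^{-1}\le\|u\|\le K,\qquad|\hat u(k)|\le K[k]e^{-b|k|},\qquad
E_\omega[u]\ge\|u\|^2-K\nu e^{-b\Omega/8}.
\tag{S6}
$$

*Proof.* If $\nu=0$, take $u=h$. Otherwise put

$$
u=\xi^{-1}\int_k\mathbf 1_{|k|\le\Omega/4}\,m(k)\hat h(k)\,\varphi_k .
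$$

On this disc $e^{-b|k+\omega|}\le\xi e^{-b|k|}$, so (S4) gives $|\hat h|/\xi\le K[k]e^{-b|k|}$. The two upper bounds in (S6) follow from (A2) and (S3).

For $|k|\le\Omega/8$, the part of (A1) omitted from $\hat u$ has $|k-k'|\ge\Omega/8$. The Gaussian decay in (A2) then gives

$$
|\hat u(k)-\hat h(k)/\xi|\le K[k]e^{-\Omega}.
$$

In particular $\sup|\hat u|/[k]\ge\frac12$, so $\|u\|\ge1/K$. Finally,

$$
\|u\|^2=\int_k\mathbf 1_{|k|\le\Omega/4}\,m\,\overline{(\hat h/\xi)}\,\hat u .
$$

By (S3) and the bounds just obtained, both this quantity and $E_\omega[u]$ lie within $Ke^{-b\Omega/8}$ of $\int_k\mathbf 1_{|k|\le\Omega/8}\,m|\hat u|^2$. ∎

### S-III. The cost of stripes

We now keep $u$ fixed and change the wavevector. Lemma 3 leaves almost no room for a gain in growth rate, and this constrains $C$.

**Lemma 4.** *If $\Omega$ is large and $\xi\ge e^{-b\Omega/2}$, then $S^2\ge e^{b\Omega/8}/K$. Moreover, some mode of wavenumber at most $\omega_0(\ell)$ grows at rate at least $1-Ke^{-b\Omega/8}$.*

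The proof occupies this section.

#### A. Averaging over wavevectors

Let $d\mu=\hat I|\hat u|^2d^2k/(2\pi)^2$, let $M>0$ be its mass, and put $G(\beta)=\int e^{ik\cdot\beta}d\mu$. By (S3) and (S6), $\int e^{b|k|}d\mu\le K$. Define

$$
F_c=\int j(c|k+\omega|)\,d\mu,\qquad X_c^2=\int_{|\beta|<c}|G|^2,
$$

$$
H_c=\frac1M\iint j(c|k-k'|)\,d\mu(k)\,d\mu(k')=\frac{X_c^2}{\pi Mc^2}.
$$

Then $E_\omega[u]=\int F_c\,d\tau$. The integral $\int H_c\,d\tau$ is the average of $E_{-k'}[u]$ over $k'$ drawn from $\mu/M$, so

$$
\int H_c\,d\tau\le\|u\|^2 .
\tag{S7}
$$

Since $G(0)=M$ and $|\nabla G|\le K$,

$$
M\ge1/K\quad\Longrightarrow\quad H_c\ge K^{-1}\min(1,c^{-2}).
\tag{S8}
$$

These two facts also hold with $u$ replaced by $r_1A$, for which $M=\pi/2$. Therefore $V\le K$.

#### B. Discs wider than the arbor

For $c\ge1$, split $F_c=F_c^{\rm in}+F_c^{\rm out}$ according to whether $|k|\le\Omega/2$. We show that

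$$
|F_c^{\rm in}|\le K\Omega^{-3/2}(c^{-2}+H_c).
\tag{S9}
$$

Give $k$ polar coordinates $(\kappa,\theta)$, with $\theta$ measured from $\omega$ and $\kappa\le\Omega/2$. Let $\varrho(\theta)=|k+\omega|\in[\Omega/2,3\Omega/2]$. Then

$$
\varrho'=-\frac{\kappa\Omega\sin\theta}{\varrho},\qquad
\varrho''=-\frac{\kappa\Omega\cos\theta}{\varrho}-\frac{\kappa^2\Omega^2\sin^2\theta}{\varrho^3}.
$$

Where $|\sin\theta|\le\frac14$ we have $|\varrho''|\ge\kappa/2$. There we use van der Corput's lemma, which bounds $|\int e^{if}|$ over an interval by $K(\min|f''|)^{-1/2}$. Elsewhere $|\varrho'|\ge\kappa/6$ and $|\varrho''|\le K\kappa$, and we integrate by parts. Together these give

$$
\Big|\int_0^\theta e^{ic\varrho}\Big|\le K(1+c\kappa)^{-1/2}\qquad(0\le\theta\le2\pi).
$$

For $t\ge1$, the Hankel representation gives $j(t)=\operatorname{Re}(e^{it}z(t))$ with $|z|+t|z'|\le Kt^{-3/2}$. The supremum and the total variation of $z(c\varrho(\theta))$ are thus at most $K(c\Omega)^{-3/2}$. One more integration by parts yields

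$$
\Big|\oint j(c\varrho)|\hat u|^2d\theta\Big|
\le\frac{K\,\Omega^{-3/2}c^{-2}}{(\kappa+1/c)^{1/2}}\oint\big(|\hat u|^2+|\hat u||\partial_\theta\hat u|\big)d\theta .
$$

For $\kappa\ge1$ the last integral is at most $K\kappa e^{-b\kappa}$.

For $\kappa\le1$, Taylor's formula gives $\hat u=v\cdot k+O(\kappa^2)$ and $\partial_\theta\hat u=v\cdot k^\perp+O(\kappa^2)$, with $v=\nabla\hat u(0)$. The two linear terms have the same mean square on the circle. The last integral is therefore at most $K(\oint|\hat u|^2d\theta+\kappa^4)$.

Integrating against $\hat I(\kappa)\kappa\,d\kappa$ and using (S3), we get

$$
|F_c^{\rm in}|\le K\Omega^{-3/2}c^{-2}\Big(1+\int_{|k|\le1}(|k|+1/c)^{-1/2}d\mu\Big).
$$

For $s\ge1/c$, let $f_s$ be the self-convolution of the uniform density on the disc of radius $1/(2s)$. It is supported in $|\beta|\le c$ and has $L^2$ norm at most $Ks$. Its transform is nonnegative, and at least $\frac12$ on $|k|\le s$. Hence

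$$
\mu(|k|\le s)\le2\int Gf_s\le KsX_c .
$$

Summing over the dyadic values $s=2^i/c\le2$ bounds the remaining integral by $KX_c$. Since $1+X_c\le K(1+c^2H_c)$, this proves (S9).

The outer part $\mathcal T=\int_{c\ge1}F_c^{\rm out}d\tau$ satisfies

$$
|\mathcal T|\le K\min(1,Y)\,e^{-b\Omega/2}.
\tag{S10}
$$

The bound with $Y$ follows from $|j|\le1$ and the exponential moment of $\mu$. The bound with 1 follows from $|\int_{c\ge1}j(c|q|)d\tau|\le\hat C(q)+K$, together with (S3) and (S6).

#### C. Comparison of growth rates

For $c<1$ we have $F_c\le M$. By (S6), (S7), (S9), (S10) and $V\le K$, for large $\Omega$,

$$
K^{-1}\le E_\omega[u]\le MV+K\Omega^{-3/2}.
$$

As $M,V\le K$, both $M$ and $V$ are at least $1/K$. In particular (S8) applies. We compare the two growth rates disc by disc.

- **Small discs.** From $j(t)\ge1-t^2/8$ we get $H_c\ge M-Kc^2$. From $1-j(t)\ge[t]^2/K$ and $\mu(|k|\le\Omega/2)\ge M/2$ we get $F_c\le M-[c\Omega]^2/K$. So there is $c_0=c_0(\ell)\in(0,1)$ such that $H_c-F_c\ge c^2$ when $c\le c_0$ and $\Omega\ge1/c_0$.
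- **Intermediate discs.** For $c_0<c<1$ we have $|F_c|\le K\Omega^{-3/2}$, so (S8) gives $H_c-F_c\ge1/K$.
- **Wide discs.** For $c\ge1$, (S8) and (S9) give $H_c-F_c^{\rm in}\ge c^{-2}/K$.

Integrating against $\tau$ and using (S6), (S7) and (S10),

$$
\frac ZK\le\int H_c\,d\tau-E_\omega[u]+\mathcal T\le K\big(\nu+\min(1,Y)\big)e^{-b\Omega/8}.
\tag{S11}
$$

If $\nu=1$, then $Y\ge\ell^2T\ge\ell^3/4$. Since also $V\ge1/K$, in both cases

$$
Z\le K\min(V,Y)\,e^{-b\Omega/8}.
$$

With (A3), this proves the first assertion of Lemma 4.

The left inequality in (S11) also shows that the deficit $\|u\|^2-E_{-k'}[u]$ has $\mu/M$-average at most $Ke^{-b\Omega/8}$. This deficit is nonnegative, and at least half of $\mu/M$ lies in a disc $|k'|\le\omega_0(\ell)$. Some point of that disc has deficit at most twice the bound, which proves the second assertion. ∎

### S-IV. Proof of Theorem 1

**Spectrum.** In all cases

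$$
\xi\le KS\,e^{-b\Omega/16}.
\tag{S12}
$$

This is immediate if $\Omega$ is not large or if $\xi<e^{-b\Omega/2}$. Otherwise it follows from Lemma 4 and $\xi\le K$. Lemma 2 now gives

$$
|\hat g(q)|\le K\big(\xi e^{-b|q-\omega|}+e^{-b|q|}\big)\le KS\,e^{-b|q|/16}.
\tag{S13}
$$

**Normalization.** So far we have taken $\|g\|=1$. By (S3), (S4) and $\int h=0$, for every $R\ge1$,

$$
1=\int_km|\hat h|^2\le K\sup_k\frac{|\hat h(k)|}{[k]}\le K\int(1+|r|)|h|\le K\big(R^2\|g\|_{L^2}+e^{-R}\big).
$$

Taking $R$ to be a large constant gives $1/K\le\|g\|_{L^2}\le1$. So (S13) also holds with the normalization of Sec. II. Since $\int|g|\le K$, we have in addition $\max|g|\ge1/K$.

**Subregions.** Parametrize a segment in the definition of $N$ by $t\in[-5,5]$. By (S13), the restriction of $g_\phi$ extends holomorphically to $|\operatorname{Im}t|<b/32$, where it is bounded by $KS$. At $t=0$ its modulus is at least $1/K$.

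Map the strip conformally onto the unit disc, fixing $0$. The segment goes into a disc of radius $1-1/K$, and Jensen's formula bounds the number of zeros there by $K\log2S$.

**Tuning.** By (S13), at most a quarter of the power lies outside the disc of radius $q_0=K\log2S$. Inside this disc, a double wedge of half-angle $\vartheta$ lies in a strip of width $2q_0\vartheta$. The middle expression in (S13), with $\xi\le K$, bounds the power in any strip by $K$ times its width. Hence $Kq_0\vartheta\ge\frac14$.

**Growth advantage.** Under the hypotheses of Lemma 4, its second assertion gives $\Delta\le Ke^{-b\Omega/8}$. So (S12), and everything after it, holds with $\Delta^{-1/2}$ in place of $S$. ∎

### S-V. Proof of Theorem 2

Constants in this section are absolute, and $p$ is large.

#### A. The kernels

Put $n=e^{6p}$, $L=n^{10}$, $\gamma_s(r)=e^{-|r|^2/2s^2}$ and $\delta_n=\frac{n^2}{2\pi}\gamma_{1/n}$. Define the ripple and its envelope by

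$$
P=J_0(p|r|)\,\gamma_L,\qquad Q=\int_1^{4L}s^{-1/2}\gamma_s\,ds,
$$

and set

$$
C=\delta_n+n^{-5}\gamma_L,\qquad
I=I^{0}+n^{-6}(P+K_1p^2Q),\qquad I^{0}=\delta_n+n^2\gamma_n .
\tag{S14}
$$

Every term is smooth, integrable and positive definite.

To check monotonicity, use $|J_0|\le1$, $|J_1(t)|\le t/2$ and $|J_0(t)|+|J_1(t)|\le Kt^{-1/2}$. They give

$$
|P'(r)|\le Kp^2\min(r,r^{-1/2})\,\gamma_{2L}(r).
$$

On the other hand,

$$
-Q'(r)=r\int_1^{4L}s^{-5/2}\gamma_s(r)\,ds\ge K^{-1}\min(r,r^{-1/2})\,\gamma_{2L}(r).
$$

To see this, restrict $s$ to $[1,2]$ for $r\le1$, to $[r,2r]$ for $1\le r\le2L$, and to $[2L,4L]$ for $r\ge2L$. A large absolute $K_1$ therefore makes $I$ strictly decreasing, and hence positive. Both kernels are admissible.

#### B. Reduction of the quadratic form

Let $\|h\|=1$ and define

$$
B[h]=\int|h|^2+\Big|\int rh\Big|^2 .
$$

We split $E_\omega[h]$ into four parts, using (A2) and the elementary facts

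$$
0\le\hat\delta_n\le1,\qquad\int_k\hat\gamma_s=1,\qquad\int_k|k|^2\hat\gamma_s=2/s^2,\qquad|k|^2\hat\gamma_s(k)\le K .
$$

1. **$I^0$ with the core of $C$.** We have $n^2\gamma_n(y)=n^2-|y|^2/2+O(|y|^4/n^2)$ and $\int h=0$, so this part is at most $B[h]+Kn^{-2}$. For a fixed Schwartz function $h$ and $\Omega\le2p$ it equals $B[h]+O(p^2n^{-2})$, because $1-\hat\delta_n(q)\le|q|^2/2n^2$.

2. **Ripple and envelope with the core.** This part is at most $Kn^{-6}(1+p^2\int_1^\infty s^{-5/2}ds)\le Kp^2n^{-6}$.

3. **$I^0$ and the envelope with the tail of $C$.** Since $[k]^2\hat I^0\le Kn^2$ and $|k|^2\hat Q\le KL^{1/2}$, this part is at most $Kn^{-5}(n^2+p^2n^{-1})\le Kn^{-3}$.

4. **The ripple with the tail.** The transform $\hat P$ is the average of translates of $\hat\gamma_L$ over a circle of radius $p$, so $0\le\hat P\le KL/p$. Replacing $|\hat h(k)|^2$ by $|\hat h(-\omega)|^2$ therefore changes this part by at most $Kn^{-11}$. What remains is $t(\Omega)|\hat h(-\omega)|^2$, where Weber's integral gives

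$$
t(\Omega)=n^{-11}\int P\gamma_Le^{i\omega\cdot r}dr
=\pi n^{-11}L^2e^{-L^2(p^2+\Omega^2)/4}\,\mathcal I_0(L^2p\Omega/2).
$$

The function $\mathcal I_0(x)$ is comparable to $e^x(1+x)^{-1/2}$. Hence $t_*=\max t$ is comparable to $1/(np)$, while $t(\Omega)\le n^{-11}$ if $|\Omega-p|\ge1/n$.

Altogether,

$$
E_\omega[h]\le B[h]+t(\Omega)|\hat h(-\omega)|^2+Kp^2n^{-2}.
\tag{S15}
$$

Parts 2 and 3 are nonnegative. So for a fixed Schwartz $h$ and $\Omega\le2p$, the reverse inequality holds with the sign of the error changed.

#### C. Diagonalization of the leading term

On $L^2(dr/A)$, the operator of $B$ is $h\mapsto A\,(h+r\cdot\int r'h)$. It is multiplication by $A\le1$ plus a positive operator of rank two. The functions

$$
\psi_e\propto\frac{(e\cdot r)A}{\lambda-A}=(e\cdot r)\sum_{j\ge1}\lambda^{-j}A^j,\qquad e\in\mathbb C^2,\quad\|\psi_e\|=|e|,
$$

lie in $\mathcal H$. Since $\int r_1^2A^j=2\pi/j^2$, the definition of $\lambda$ makes them eigenfunctions with eigenvalue $\lambda$. By the min–max principle the rest of the spectrum is at most 1. For a unit vector decomposed orthogonally as $h=\psi_e+h^\perp$, it follows that

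$$
B[h]\le\lambda-5\|h^\perp\|^2 .
\tag{S16}
$$

Transforming the series gives $|\hat\psi_e(k)|=v(|k|)\,|e\cdot k|/|k|$, where

$$
v(\kappa)\propto\kappa\sum_{j\ge1}\lambda^{-j}j^{-2}e^{-\kappa^2/2j}.
$$

Keeping only the term $j=\lceil p/2\rceil$ and using $\lambda<7<e^2$, we obtain

$$
v:=v(p)\ge K^{-1}p^{-1}7^{-p/2}e^{-p}\ge e^{-2p}.
$$

#### D. Selection of the striped mode

Test with $\psi_{(1,0)}$ and with $\omega$ on the first axis, at the maximum of $t$. The reverse of (S15) gives

$$
\Lambda\ge\lambda+t_*v^2-Kp^2n^{-2}.
$$

The error is at most $Kp^3e^{-2p}\,t_*v^2$. Comparison with (S15) and (S16) shows that every principal mode satisfies

$$
5\|h^\perp\|^2+t_*v^2\big(1-Kp^3e^{-2p}\big)\le t(\Omega)\,|\hat h(-\omega)|^2 .
\tag{S17}
$$

We draw three conclusions from this inequality.

First, $t(\Omega)\ge t_*v^2/K>n^{-11}$, so $|\Omega-p|<1/n$.

Second, $\|h^\perp\|^2\le K/n$, so $\|h^\perp\|\le Ke^{-3p}\le Ke^{-p}v$.

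Third, rotate $\omega$ onto the first axis. Then $|\hat h(-\omega)|\le(|e_1|+Ke^{-p})v$, and (S17) forces $|e_1|\ge1-Ke^{-p}$. After a change of phase,

$$
\|h-\psi_{(1,0)}\|\le Ke^{-p/2}.
\tag{S18}
$$

Multiplying by $e^{i\omega\cdot r}$ and normalizing proves (5) in $L^2$.

#### E. Resolution, scale separation and subregions

From (S14), $I_{1/2}\le1+\pi/32+o(1)$ and $C_{1/2}\le1+o(1)$, whereas $\Lambda>2\pi$. So the pair is $\frac12$-resolved. Also $\int_{|\beta|<1}|\beta|^2C\ge n^{-2}$ and $\int_{|\beta|<1}C\le2$, which gives $S\le2n=2e^{6p}$.

Lemma 2 now applies with $\ell=\frac12$. It shows that $\int_{|k|>2p}|\hat h|\to0$, and the same is true of the integrable function $\hat\psi_{(1,0)}$. On $|k|\le2p$, Cauchy–Schwarz and (S18) bound the $L^1$ distance between the two transforms by $Kpe^{-p/2}$. Hence (5) also holds uniformly.

On the first axis, therefore,

$$
g_\phi=\psi\cos(pr_1+\phi)+o(1),
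$$

and $\psi$ vanishes there only at the origin. A segment of length 10 centered at a crest near $r_1=1$ contains at least $(10/\pi-o(1))p\ge3p$ sign changes. Finally, by (5), more than half of the power of $\hat g$ lies within a fixed distance of $(p,0)$, so $\vartheta=O(1/p)$. ∎
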